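\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exm}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}
\title[Distributed subgradient descent with inexact weights]{Sharp sensitivity exponents for distributed subgradient descent with inexact weights over time-varying directed graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Choi, Kim and Yun proved that distributed subgradient descent with time-varying row-stochastic weights converges for suitable step-sizes inversely proportional to the absolute probability vectors. We ask what remains true when the step-sizes are computed from weights with relative error $\eta\le1/2$. We consider $N\ge3$ agents, normalized Lipschitz convex costs whose sum grows quadratically near its minimizer, and networks whose absolute probabilities are at least $e^{-N\kappa}$, with $\kappa$ large. Up to a factor $C^N$, the worst asymptotic error, capped at $1$, is $\min\{1,\kappa^{N-1}\eta\}$ for their step-sizes. It is $\min\{1,\kappa^{N-2}\eta\}$ for the best nonnegative step-sizes computed from the nominal weights, and an explicit rule attains this order. Under their positivity condition on products of $T$ matrices, with $N$ and the weight bound $p\le1/2$ fixed, the same holds with $T$ in place of $\kappa$, up to constants. Their rule can thus be improved by one power of $T$, and no further.
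\end{abstract}

\maketitle

\section{Introduction}
Suppose that $N$ agents want to solve the problem
\begin{equation}\label{opt}
\min_{x\in\mathbb R^d}\ f(x):=\sum_{i=1}^Nf_i(x),
\end{equation}
where only agent $i$ has access to the convex function $f_i$. In the method of Nedi\'c and Ozdaglar \cite{NO}, they iterate
\begin{equation}\label{frame}
x_i(t+1)=\sum_{j=1}^Np_{ij}(t)x_j(t)-\delta_i(t)g_i(t),\qquad g_i(t)\in\partial f_i(x_i(t)),
\end{equation}
with row-stochastic matrices $P(t)=(p_{ij}(t))$ and step-sizes $\delta_i(t)\ge0$.

Choi, Kim and Yun \cite{CKY} showed that the subgradient-push method \cite{NO2} and the method of Mai and Abed \cite{MA} are instances of \eqref{frame}. They analyzed \eqref{frame} under the following condition, in which $P(t,t_0):=P(t-1)\cdots P(t_0)$.
\begin{itemize}
\item $(\mathcal A1)$: There are $p>0$ and $T\in\mathbb N$ such that, for all $t\ge0$, the nonzero entries of $P(t)$ are at least $p$ and all entries of $P(t+T,t)$ are positive.
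\end{itemize}
We call such a sequence $P$ a \emph{network}. It has a unique sequence of \emph{absolute probability vectors}, that is, probability vectors with $\pi(t+1)^\top P(t)=\pi(t)^\top$. For Lipschitz costs, the main theorem of \cite{CKY} gives convergence to a minimizer with step-sizes such as
\begin{equation}\label{rule1}
\delta_i(t)=\frac{(t+1)^{-\alpha}}{\pi_i(t+1)},\qquad \tfrac12<\alpha\le1 .
\end{equation}
Errors in $\pi$ are allowed there if they decay geometrically \cite[Lemma 4.2]{CKY}.

Rounded or miscalibrated weights cause errors that do not decay. We therefore compute the step-sizes from a nominal network $P$, and run \eqref{frame} with an unknown \emph{$\eta$-perturbation} of $P$. This is a sequence of row-stochastic matrices $\tilde P(t)$ with
\begin{equation}\label{pert}
|\tilde p_{ij}(t)-p_{ij}(t)|\le\eta\,p_{ij}(t)\quad\text{for all }i,j,t,\qquad 0<\eta\le\tfrac12 .
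\end{equation}
If neither sequence depends on time, little is lost. By a theorem of O'Cinneide \cite{OC}, refined in \cite{TVW}, the relative error in $\pi$ is then $O(N\eta)$ for $N\eta\le1$, however slowly $P$ mixes. For time-varying networks, the mixing estimates of \cite{CKY} give a relative error $O(\eta Tp^{-2T})$.

This paper has two aims. The first is to find the true error of the rule \eqref{rule1}. The second is to find the least error that any choice of step-sizes can guarantee. Let $N\ge3$, let the costs be Lipschitz, and let $f$ grow quadratically near its minimizer; Section 4 fixes the normalization. For fixed $N$ and $p\le1/2$ and large $T$, we prove that the worst asymptotic distance to the minimizer, capped at $1$, has order
\[
\min\{1,T^{N-1}\eta\}\quad\text{for \eqref{rule1}},\qquad
\min\{1,T^{N-2}\eta\}\quad\text{for the best step-sizes}.
\]
The second order is attained by an explicit rule that uses only past matrices. The lower bound applies to all nonnegative step-sizes, even those computed from the whole future of $P$. In terms of $\kappa=\frac1N\log(1/\inf_{i,t}\pi_i(t))$, the bounds match up to a factor $C^N$ with $C$ absolute, once $\kappa$ is large. One consequence contrasts with the static case. There is a network with weights $0,\frac12,1$ and $T=800N^2$ on which a relative error $4^{2-N}$ defeats every choice of step-sizes.

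The lower bound concerns step-sizes that depend neither on the perturbation nor on the iterates. It does not cover methods that learn the actual weights through an auxiliary iteration, as in \cite{MA,LSY}. The hard networks are periodic, with a very long period.

The closest earlier result that we know comes from complexity theory. Improving on Brody and Verbin \cite{BV}, Steinberger \cite{St} proved that a bias $\eta$ in the input coins changes the acceptance probability of a read-once branching program of fixed width $w$ and length $n$ by $O(\eta(\log n)^{w-2})$, and that this is tight. The exponent $N-2$ has its origin there, and the nested structure of our example adapts the read-once formulas of Amano \cite{Am} that show tightness. Steinberger's theorem bounds an additive error at one final time. The error of \eqref{frame} depends on relative errors at all times, on how the step-sizes combine them, and on networks that keep mixing forever.

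Our upper bounds rest on a different tool, a potential built from interlacing optimal quantizers of a Lorenz curve. It gives a first-power analogue of the quadratic dissipation identity for averaging \cite{NL}. Tracking Lorenz curves goes back to Lov\'asz and Simonovits \cite{LS}. Introducing an exponent $s$ and optimizing it follows Chazelle's $s$-energy \cite{Ch}. Our step-size rule borrows from Liang, Song and Yuan \cite{LSY} the idea of anchoring one coordinate of an auxiliary consensus iteration.

\medskip
{\bf Notation.}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_1$ is the $\ell^1$ norm, and $\|\cdot\|_\infty$ is the maximum norm of a vector or the largest absolute row sum of a matrix.
\item $1_N$ is the all-ones vector and $\mathbf e_i$ is the $i$-th unit vector. Inequalities between vectors or matrices are entrywise.
\item $\mathcal N(N,\kappa)$ is the set of networks of $N$ agents with $\pi_i(t)\ge e^{-N\kappa}$ for all $i,t$. Throughout, $N\ge3$ and $\kappa\ge1$.
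\item A perturbation $\tilde P$ satisfies $(\mathcal A1)$ with $p/2$ and $T$. Its absolute probability vectors are $\tilde\pi(t)$.
\end{itemize}

Section 2 describes the two step-size rules. Section 3 develops the estimates for row-stochastic matrices. Section 4 states the main theorem and constructs the hard networks. Section 5 applies the theorem to several classes of networks, and Section 6 proves it.

\section{Step-size rules for \eqref{frame}}
Let $X(t)$ and $G(t)$ have rows $x_i(t)^\top$ and $g_i(t)^\top$, and let $\Delta(t)=\operatorname{diag}(\delta_i(t))$. The iteration that is actually run is
\begin{equation}\label{run}
X(t+1)=\tilde P(t)X(t)-\Delta(t)G(t).
\end{equation}
The weighted mean $\bar x(t):=X(t)^\top\tilde\pi(t)$ satisfies
\begin{equation}\label{mean}
\bar x(t+1)=\bar x(t)-\sum_{i=1}^N\tilde\pi_i(t+1)\delta_i(t)g_i(t).
\end{equation}
A good rule must therefore balance the products $\tilde\pi_i(t+1)\delta_i(t)$ while knowing only $P$.

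\begin{exm}{\bf Balancing each step.}
We fix $\alpha$ and write $\Delta^\pi$ for the rule \eqref{rule1}, which is that of \cite[Remark 4.3]{CKY} with time shifted by one in the numerator. The products are then proportional to $\tilde\pi_i(t+1)/\pi_i(t+1)$.
\end{exm}

\begin{exm}\label{anchor}{\bf Balancing each block.}
For $r\ge1$ let $t_r=r(r-1)/2$ and $J_r=\{t_r,\dots,t_{r+1}-1\}$. For each agent $i$ and each block $J_r$, start an auxiliary vector at $z(t_r)=1_N$ and set
\begin{equation}\label{rule2}
e(t)=\big(P(t)z(t)\big)_i,\qquad z(t+1)=P(t)z(t)-e(t)\mathbf e_i,\qquad \delta_i(t)=\frac{e(t)}r\qquad(t\in J_r).
\end{equation}
Thus $z$ is averaged and its $i$-th entry is reset to zero. We have $0\le z(t)\le1_N$ and $0\le\delta_i(t)\le1/r$. We call this the \emph{anchored rule} and denote it by $\Delta^{\rm a}$. Each agent stores its own entry of the $N$ auxiliary vectors, and no future matrix is needed.

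Telescoping gives $\sum_{t\in J_r}\pi_i(t+1)e(t)=1-\pi(t_{r+1})^\top z(t_{r+1})$. This is the last-exit decomposition of the probability that the Markov chain associated with $P$ visits $i$ during the block. That probability is close to $1$ for every $i$.
\end{exm}

Table \ref{tab} summarizes the results.

\begin{table}[ht]
\centering
\caption{\bf Worst error over $\mathcal N(N,\kappa)$, for $\kappa\ge1000$, up to $C^N$}\label{tab}
\begin{tabular}{|l|l|l|}
\hline
Step-sizes & Nominal matrices used & Error\\ \hline
$\Delta^\pi$, from \cite{CKY} & future & $\min\{1,\kappa^{N-1}\eta\}$\\ \hline
$\Delta^{\rm a}$ & present and past & $\min\{1,\kappa^{N-2}\eta\}$\\ \hline
best nonnegative sequence & all & $\min\{1,\kappa^{N-2}\eta\}$\\ \hline
\end{tabular}
\end{table}

\section{Variation estimates for row-stochastic matrices}
We take the following facts from \cite{CKY}.

\begin{lem}[{\cite[Proposition 3.2, Lemmas 4.2 and 6.1]{CKY}}]\label{known}
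Let $P$ be a network.
\begin{enumerate}
\item We have $\pi_i(t)\ge p^T$. As $t\to\infty$, $P(t,t_0)\to1_N\pi(t_0)^\top$ geometrically in $t-t_0$, with constants depending only on $N,p,T$.
\item If the costs are Lipschitz and $\Delta(t)\to0$, then the solutions of \eqref{frame} satisfy $x_i(t)-X(t)^\top\pi(t)\to0$ for every $i$.
\end{enumerate}
\end{lem}

\begin{defn}
\begin{enumerate}
\item For a row-stochastic $Q$ and $z\in\mathbb R^N$, put
\[
V_l(Q,z)=\sum_jq_{lj}\,|z_j-(Qz)_l|.
\]
\item $\mathcal C$ is the set of continuous, nonnegative, concave, piecewise affine functions $\Lambda$ on $[0,1]$ with $\Lambda(0)=0$.
\item For $\mu,z\ge0$ with $\sum_j\mu_j\le1$, the \emph{Lorenz curve} $\Lambda[\mu,z]\in\mathcal C$ is
\[
\Lambda[\mu,z](u)=\max\Big\{\sum_jb_jz_j:\ 0\le b_j\le\mu_j,\ \sum_jb_j\le u\Big\}.
\]
\item A \emph{list of $j$ knots} is $y=(y_1,\dots,y_j)$ with $0=:y_0\le y_1\le\dots\le y_j\le y_{j+1}:=1$. Its \emph{cells} are the intervals $[y_i,y_{i+1}]$. For almost every $u$, $\ell_y(u)$ denotes the length of the cell containing $u$.
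\end{enumerate}
\end{defn}

If a matrix $E$ has zero row sums and $|E_{lj}|\le\varepsilon q_{lj}$ for all $l,j$, then
\begin{equation}\label{EV}
|(Ez)_l|=\Big|\sum_jE_{lj}\big(z_j-(Qz)_l\big)\Big|\le\varepsilon V_l(Q,z).
\end{equation}
So we need to sum the quantities $V_l$ over time. The next lemma shows that each of them lowers the Lorenz curve.

\begin{lem}\label{lorenz}
Let $Q$ be row-stochastic, let $\mu>0$ with $\sum_l\mu_l\le1$, and let $z,z^+\ge0$. Suppose that $z^+$ vanishes outside an index set $\mathcal I$. List $\mathcal I$ in order of decreasing $z_l^+$, and lay out consecutive intervals $I_l$ of lengths $\mu_l$ in this order, starting at $0$. Let $\chi=|z_l^+-(Qz)_l|$ on $I_l$, and $\chi=0$ elsewhere. Then there is a function $\lambda\ge0$ with
\[
\Lambda[Q^\top\mu,z](u)-\Lambda[\mu,z^+](u)\ge\lambda(u)-\int_0^u\chi,\qquad
\int_{I_l}\lambda\ge\frac{\mu_l^2}4V_l(Q,z)\quad(l\in\mathcal I).
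\]
\end{lem}
\begin{proof}
The curve $\Lambda[\mu,z^+]$ has slope $z_l^+$ on $I_l$ and is constant to the right of these intervals. For $u=\min I_l+\xi\in I_l$, put
\[
\lambda(u)=\max\Big\{\sum_jb_j\big(z_j-(Qz)_l\big):\ 0\le b_j\le\mu_lq_{lj},\ \sum_jb_j=\xi\Big\}.
\]
This function is concave on $I_l$, vanishes at both ends, and has maximum $\mu_lV_l(Q,z)/2$. The integral bound follows.

Add to a maximizer $b$ the vectors $(\mu_kq_{kj})_j$ for all $k$ listed before $l$. The sum is admissible in the definition of $\Lambda[Q^\top\mu,z](u)$. Its value is
\[
\lambda(u)+\xi(Qz)_l+\sum_{k\text{ before }l}\mu_k(Qz)_k\ \ge\ \lambda(u)+\Lambda[\mu,z^+](u)-\int_0^u\chi .
\]
To the right of the intervals, take $\lambda=0$ and use all $k\in\mathcal I$.
\end{proof}

We now come to the main estimate. It uses the fact that the curves have at most $N$ pieces.

\begin{lem}\label{pot}
Let $0<s\le1$ and $A=(3/s)^{N-2}$. Fix one of the following two settings.
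\begin{itemize}
\item[(I)] $\gamma=0$, $\omega(u)=\min\{u,1-u\}$, and every list of $N-1$ knots is admissible.
\item[(II)] $\gamma=\frac12$, $\omega(u)=\min\{u,\frac12\}$, and a list of $N-1$ knots is admissible if $y_{N-1}\le\frac12$.
\end{itemize}
There is a functional $\Psi$ on $\mathcal C$, with $\Psi(\Lambda)\le2A\int_0^1\Lambda u^{-\gamma}\omega^{s-1}du$, that has the following property. If $\Lambda^+\in\mathcal C$ is affine on the cells of an admissible list $y$, then there is a function $w$ such that
\begin{enumerate}
\item $w(u)\ge u^{-\gamma}\ell_y(u)^{s-1}$ almost everywhere;
\item $\Psi(\Lambda^+)=\int_0^1\Lambda^+w\ge0$, and $\Psi(\Lambda)\ge\int_0^1\Lambda w$ for every $\Lambda\in\mathcal C$;
\item in setting {\rm(II)}, $\int_u^1w\le9Au^{-1/2}$ for $0<u\le1$.
\end{enumerate}
\end{lem}
\begin{proof}
{\it Step 1: test functions.} For $a,b\ge0$ let $\Phi(a,b)=\frac1{1+s}\big(\frac{ab}{a+b}\big)^{1+s}$, with $\Phi(0,0)=0$. For a list $x$ of $j$ knots, put
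\[
\varphi_x(u)=\sum_{i=0}^j\Phi\big((u-x_i)_+,(x_{i+1}-u)_+\big),\qquad\psi_x(u)=u^{-\gamma}\varphi_x(u).
\]
On a cell $[a,b]$ of length $\ell>0$ we have $\varphi_x=h^{1+s}/(1+s)$, where $h=(u-a)(b-u)/\ell$. Hence $\varphi_x$ is $C^1$, and it vanishes together with its derivative at $x_0,\dots,x_{j+1}$. Let $d_x(u)$ be the distance from $u$ to these points. Then $h\le d_x\le u$, so $|\varphi_x'|\le u^s$ and $\varphi_x\le u^{1+s}$.

Since $h'^2=1-4h/\ell$, $h''=-2/\ell$, $h\le\ell/4$ and $2+4s\le3\cdot4^s$, we get
\[
\varphi_x''=sh^{s-1}-(2+4s)h^s/\ell\ \ge\ s\,d_x^{s-1}-3\ell_x^{s-1}.
\]
Also $2\gamma|\varphi_x'|/u\le u^{s-1}\le\omega^{s-1}$. The product rule therefore gives
\begin{equation}\label{psi}
u^\gamma\psi_x''\ge s\,d_x^{s-1}-3\ell_x^{s-1}-\omega^{s-1},\qquad|\psi_x'|\le\tfrac32u^{s-\gamma}.
\end{equation}

For $\Lambda\in\mathcal C$, let $\nu=-\Lambda''$, a nonnegative measure with finitely many atoms in $(0,1)$. We integrate by parts twice. The boundary terms vanish, because $\Lambda(u)=O(u)$ at $0$ and $\psi_x(1)=\psi_x'(1)=0$. Thus
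\begin{equation}\label{parts}
J_\Lambda(x):=\int\psi_x\,d\nu=-\int_0^1\Lambda\psi_x''\,du .
\end{equation}
Let $D_j(\Lambda)\ge0$ be the minimum of the continuous function $J_\Lambda$ over lists of $j$ knots. Define
\[
\Psi(\Lambda)=2A\int_0^1\Lambda u^{-\gamma}\omega^{s-1}du-\sum_{j=1}^{N-2}c_jD_j(\Lambda),\qquad c_j=\frac1s\Big(\frac3s\Big)^{N-2-j}.
\]
The stated upper bound on $\Psi$ is clear. Note that $\sum_jc_j\le A/2$.

{\it Step 2: interlacing.} We claim that if a list $y$ of $j+1$ knots minimizes $J_\Lambda$, then some minimizing list $x$ of $j$ knots satisfies $y_i\le x_i\le y_{i+1}$ for all $i$. This is the usual lattice argument \cite{To}.

The function $ab/(a+b)$ is increasing in each variable and has mixed derivative $2ab/(a+b)^3\ge0$. Hence $\partial_a\partial_b\Phi\ge0$. Each term of $\varphi_x(u)$ is therefore submodular in $(x_i,x_{i+1})$. For lists of equal length, it follows that
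\[
J_\Lambda(x\vee y)+J_\Lambda(x\wedge y)\le J_\Lambda(x)+J_\Lambda(y),
\]
where $\vee$ and $\wedge$ act coordinatewise.

Take any minimizing list of $j$ knots, append the knot $1$, which does not change $J_\Lambda$, and compare the result with $y$. The join ends in $1$, so it costs at least $D_j$. The meet costs at least $D_{j+1}$. Both bounds must be equalities. We obtain a minimizing list $x$ of $j$ knots with $x_i\ge y_i$. Now prepend the knot $0$ to $x$ and compare with $y$ again. The same reasoning shows that $(x_i\wedge y_{i+1})_{i\le j}$ is minimizing. This proves the claim.

{\it Step 3: the weight.} Let $\Lambda^+$ and $y$ be as in the statement. The list $x^{N-1}:=y$ minimizes $J_{\Lambda^+}$, since its cost is zero. By Step 2, choose minimizing lists $x^{N-2},\dots,x^1$, where $x^j$ has $j$ knots and interlaces $x^{j+1}$. Put
\[
w=2Au^{-\gamma}\omega^{s-1}+\sum_{j=1}^{N-2}c_j\psi_{x^j}'' .
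\]
Each cell of $x^{j+1}$ contains $0$, $1$ or a knot of $x^j$, so $d_{x^j}\le\ell_{x^{j+1}}$. Since $sc_j=3c_{j+1}$, $sc_{N-2}=1$ and $3c_1=A$, the bounds \eqref{psi} telescope to
\[
u^\gamma w\ge\tfrac32A\omega^{s-1}+\ell_y^{s-1}-A\ell_{x^1}^{s-1}.
\]
In both settings $\ell_{x^1}\ge\omega$. In setting (II) this uses that the single knot of $x^1$ is at most $y_{N-1}\le\frac12$. This proves (1).

Assertion (2) follows from \eqref{parts} and $D_j(\Lambda)\le J_\Lambda(x^j)$, with equality for $\Lambda=\Lambda^+$. In setting (II) we have $\omega(u)^{s-1}\le2/u$. Hence $\int_u^1w\le8Au^{-1/2}+\frac A2\cdot\frac32u^{-1/2}$ by \eqref{psi}, which proves (3).
\end{proof}

We finish the section with a time-varying counterpart of O'Cinneide's theorem.

\begin{prop}\label{rel}
Let $P\in\mathcal N(N,\kappa)$, let $\tilde P$ be an $\eta$-perturbation, and put $B=(300\kappa)^{N-1}$. If $B\eta\le\kappa$, then
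\[
\Big|\log\frac{\tilde\pi_i(t)}{\pi_i(t)}\Big|\le B\eta\quad\text{for all }i,t.
\]
In particular, $\tilde\pi_i(t)\ge e^{-2N\kappa}$.
\end{prop}
\begin{proof}
For $0\le\theta\le1$, let $P^\theta=P+\theta(\tilde P-P)$, with absolute probability vectors $\pi^\theta$. Fix $i,t$ and put $v(k)=P^\theta(k,t)\mathbf e_i$. Telescoping $\pi^{\theta'}(k)^\top v(k)$ gives
\[
\pi_i^{\theta'}(t)-\pi_i^\theta(t)=(\theta'-\theta)\sum_{k\ge t}\pi^{\theta'}(k+1)^\top\big(\tilde P(k)-P(k)\big)v(k).
\]
By Lemma \ref{known}, the terms decay geometrically, uniformly in $\theta$ and $\theta'$. So $\pi^\theta$ is continuous in $\theta$, and then differentiable by dominated convergence. We have $|\tilde p_{lj}-p_{lj}|\le2\eta p^\theta_{lj}$, so \eqref{EV} yields
\[
\Big|\frac d{d\theta}\pi_i^\theta(t)\Big|\le2\eta\sum_{k\ge t}\sum_l\pi_l^\theta(k+1)V_l(P^\theta(k),v(k)).
\]

Let $\Lambda_k=\Lambda[\pi^\theta(k),v(k)]$ and $s=1/\kappa$. Apply Lemma \ref{lorenz} with all indices and $\chi=0$, and then Lemma \ref{pot} in setting (I). This gives
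\[
\Psi(\Lambda_k)-\Psi(\Lambda_{k+1})\ge\frac14\sum_l\pi_l^\theta(k+1)^{1+s}V_l(P^\theta(k),v(k)).
\]
Every $\Psi(\Lambda_k)$ is nonnegative. Since $\Lambda_t\le\pi_i^\theta(t)$, we also have $\Psi(\Lambda_t)\le(4A/s)\pi_i^\theta(t)$. Summing over $k$, and writing $m(\theta)=\inf_{l,k}\pi_l^\theta(k)$, we obtain
\[
\Big|\frac d{d\theta}\log\pi_i^\theta(t)\Big|\le12\,\eta\,m(\theta)^{-1/\kappa}(3\kappa)^{N-1}.
\]

As $m(\theta)\ge(p/2)^T$, this shows that $\log m$ is Lipschitz. While $m(\theta)\ge e^{-2N\kappa}$, the right side is at most $12e^{2N}(3\kappa)^{N-1}\eta\le B\eta$. On such an initial interval, $m(\theta)\ge e^{-N\kappa-\kappa}>e^{-2N\kappa}$. By continuity the interval is all of $[0,1]$, and integration finishes the proof.
\end{proof}

\section{Bounds on the distance to an optimum}
We make the following assumptions on the costs, in any dimension $d$.
\begin{enumerate}
\item Each $f_i$ is convex and $L_i$-Lipschitz, and $\sum_iL_i\le4$.
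\item There is a point $x^*$ with $f(x)-f(x^*)\ge\|x-x^*\|^2$ whenever $\|x-x^*\|\le1$.
\end{enumerate}
The second assumption converts an imbalance between the agents into a distance, and the constants fix the scale. For a network $P$ and a sequence $\Delta$ of nonnegative step-sizes, define
\[
\mathcal E(P,\Delta,\eta)=\sup\ \min\Big\{1,\ \limsup_{t\to\infty}\max_i\|x_i(t)-x^*\|\Big\}.
\]
The supremum is over all $\eta$-perturbations of $P$, all costs as above, and all solutions of \eqref{run}. Here is the main result. We have not optimized its constants.

\begin{thm}\label{main}
Let $N\ge3$ and $0<\eta\le1/2$.
\begin{enumerate}
\item For every $\kappa\ge1$ and $P\in\mathcal N(N,\kappa)$,
\[
\mathcal E(P,\Delta^\pi,\eta)\le10\,(300\kappa)^{N-1}\eta,\qquad
\mathcal E(P,\Delta^{\rm a},\eta)\le4\,(10^6\kappa)^{N-2}\eta .
\]
\item For every integer $K\ge8$ there are periodic networks $P_1,P_2\in\mathcal N(N,125K)$, independent of $\eta$, such that
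\begin{align*}
\mathcal E(P_1,\Delta,\eta)&\ge\tfrac1{200}\min\{1,(K/2)^{N-2}\eta\}\quad\text{for every }\Delta\ge0,\\
\mathcal E(P_2,\Delta^\pi,\eta)&\ge\tfrac1{200}\min\{1,(K/2)^{N-1}\eta\}.
\end{align*}
Both networks have positive diagonals and entries in $\{0,\frac12,1\}$, and satisfy $(\mathcal A1)$ with $p=\frac12$ and $T=100N^2K$.
\end{enumerate}
\end{thm}

The rest of this section constructs $P_1$ and $P_2$. A finite word $Q_1\cdots Q_\tau$ of row-stochastic matrices, called letters, defines a $\tau$-periodic sequence by $P(t)=Q_{\tau-t}$ for $0\le t<\tau$. If this is a network, then $\pi(\tau-k)^\top=\mu^\top Q_1\cdots Q_k$, where $\mu$ is the stationary vector of the full product. We may thus regard $\pi$ as a distribution of mass that the letters move as the word is read from left to right.

\begin{exm}\label{hard}{\bf The hard networks.}
Put $n=N-2$ and $M=25NK$. For $0\le\theta\le\frac12$ define recursively
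\[
q_0(\theta)=\frac{1+(-1)^n\theta}2,\qquad R_k=\Big\lceil\frac K{\bar q_{k-1}}\Big\rceil,\qquad q_k(\theta)=\frac12\big(1-q_{k-1}(\theta)\big)^{R_k},
\]
where $\bar q_k=q_k(0)$. Since $1-q\ge4^{-q}$ on $[0,\frac12]$, we have
\begin{equation}\label{sizes}
4^{-K-1}\le\bar q_k\le\tfrac12,\qquad R_1=2K,\qquad R_k+2\le e^{2K}.
\end{equation}

For $i\ne j$, the letter $\mathsf H_{ij}^\theta=I_N+q_0(\theta)\mathbf e_i(\mathbf e_j-\mathbf e_i)^\top$ moves the fraction $q_0(\theta)$ of the mass on its \emph{source} $i$ to $j$. Write $\mathsf H_{ij}=\mathsf H^0_{ij}$. Let $\mathsf F_{ij}$ be the word made of $M$ copies of $\mathsf H_{ij}$, which nearly empties $i$ into $j$. Let
\[
\mathsf Z=\prod_{i=4,\dots,N,2,1}\big(\mathsf H_{i3}\mathsf F_{3i}\big)\ \prod_{i\ne3}\mathsf H_{3i}.
\]
For distinct $i,j\notin\{3,\dots,k+2\}$, define $\mathsf G_0^\theta(i,j)=\mathsf H_{ij}^\theta$ and
\[
\mathsf G_k^\theta(i,j)=\mathsf H_{i,k+2}\,\big(\mathsf G_{k-1}^\theta(k+2,i)\big)^{R_k}\,\mathsf F_{k+2,j}\qquad(1\le k\le n),
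\]
with $\mathsf Z$ appended when $k=1$. Finally, for $R\in\{1,2R_{n+1}\}$, let $P^\theta$ be defined by the word
\begin{equation}\label{word}
\big(\mathsf G_n^\theta(1,2)\big)^R\,\big(\mathsf G_n^0(2,1)\big)^R .
\end{equation}
It is a $\theta$-perturbation of $P^0$. We take $P_1=P^0$ with $R=1$, and $P_2=P^0$ with $R=2R_{n+1}$.
\end{exm}

Each level of the recursion multiplies the sensitivity to $\theta$ by about $K$. The word $\mathsf Z$ keeps the network connected while moving almost no net mass.

\begin{prop}\label{hardprop}
For both values of $R$, the sequence $P^0$ satisfies $(\mathcal A1)$ with $p=\frac12$ and $T=100N^2K$, and belongs to $\mathcal N(N,125K)$. For each $\eta\in(0,\frac12]$ there is $\theta\in(0,\eta]$ for which the ratios $\rho_i(t)=\pi_i^\theta(t)/\pi_i^0(t)$ have the following properties.
\begin{enumerate}
\item If $R=1$, then $\rho_1(t)\le1-\zeta/10$ and $\rho_2(t)\ge1-\zeta/100$ for all $t$, where $\frac12\min\{1,(K/2)^{N-2}\eta\}\le\zeta\le1$.
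\item If $R=2R_{n+1}$, then the means over one period satisfy $\bar\rho_1\le1-\zeta'/20$ and $\bar\rho_2\ge1-\zeta'/100$, where $\min\{1,(K/2)^{N-1}\eta\}\le\zeta'\le1$.
\end{enumerate}
\end{prop}
\begin{proof}
{\it Step 1: connectivity.} All letters have positive diagonals. In $\mathsf Z$, every agent sends mass to agent $3$, which later sends mass to every agent. So every product of consecutive letters that contains $\mathsf Z$ is positive. The length of $\mathsf Z$ is $(N-1)(M+2)$, and at most $n(M+1)+R_1$ letters separate consecutive copies. Hence any $4NM=100N^2K$ consecutive letters contain a copy.

{\it Step 2: the choice of $\theta$.} Put $\sigma_k=(-1)^{n-k}q_k'/q_k$. Then
\[
\sigma_0=\frac1{2q_0}\ge\frac12,\qquad\sigma_k=\frac{R_kq_{k-1}}{1-q_{k-1}}\,\sigma_{k-1}.
\]
In particular, $q_n$ increases and $q_{n-1}$ decreases with $\theta$. Let $[0,\theta_*]$ be the largest initial subinterval of $[0,\frac12]$ on which $|\log(q_k/\bar q_k)|\le\log2$ for all $k\le n$. There $\sigma_k\ge(K/2)\sigma_{k-1}$. So $\sigma_n$ is the largest of $\sigma_0,\dots,\sigma_n$, and $\sigma_n\ge\frac12(K/2)^n\ge2$. It follows that $\theta_*<\frac12$ and $q_n(\theta_*)=2\bar q_n$.

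Set $\theta=\min\{\eta,\theta_*\}$, $\zeta=\log(q_n(\theta)/\bar q_n)$ and $\zeta'=\min\{1,K\zeta\}$. These numbers lie in the stated ranges, and $\theta\le\zeta\le\zeta'$.

{\it Step 3: an ideal word.} Replace the last letter of every $\mathsf F_{ij}$ by $I_N+\mathbf e_i(\mathbf e_j-\mathbf e_i)^\top$, so that $\mathsf F_{ij}$ empties $i$ exactly. Hats refer to this ideal version of \eqref{word}. If agent $3$ is empty, the ideal $\mathsf Z$ has no net effect. While it is read, the mass on any other agent is multiplied by factors in $[\frac12,1]$ that do not depend on $\theta$.

Induction on $k$ gives two facts about the ideal $\mathsf G_k^\theta(i,j)$. It always leaves the agents $3,\dots,k+2$ empty. If they were empty at the start, its net effect is to move the fraction $q_k(\theta)$ of the mass on $i$ to $j$.

Put $a=(1-q_n(\theta))^R$ and $b=(1-\bar q_n)^R$. The first half of the word brings all mass to $\{1,2\}$. The second half then puts at least $1-b\ge\bar q_n$ on agent $1$. So the first column of the full product $\hat U$ is at least $\bar q_n$. The stationary vector of $\hat U$ has mass $m=(1-b)/(1-ab)$ on agent $1$ and $1-m$ on agent $2$. Starting from it defines the periodic distribution $\hat\pi^\theta(t)$, and we put $\hat\rho_i=\hat\pi_i^\theta/\hat\pi_i^0$.

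Call the ends of the $2R$ factors in \eqref{word} \emph{checkpoints}. At the checkpoints of the two halves, the mass on agent $1$ is respectively
\[
m\big(1-q_n(\theta)\big)^r\quad\text{and}\quad1-(1-ma)(1-\bar q_n)^r\qquad(0\le r\le R),
\]
and the rest is on agent $2$. Both expressions are nonincreasing in $\theta$. At $\theta=0$, both agents hold at least $b/2$.

Now consider a time inside a factor $\mathsf G_n(i,j)$. Outside the copies of $\mathsf Z$, agent $j$ is affected only by the final $\mathsf F_{n+2,j}$. Agent $i$ is affected only by the first letter and by the returns from the $R_n$ subwords. Therefore:
\begin{itemize}
\item the mass on $j$ is a combination of its values at the two adjacent checkpoints;
\item the mass on $i$ is its value at the preceding checkpoint times a combination of the numbers $1-\frac12(1-q_{n-1})^r$, $0\le r\le R_n$.
\end{itemize}
In each combination the coefficients are nonnegative and independent of $\theta$, and their sum lies in $[\frac12,1]$. The numbers $1-\frac12(1-q_{n-1})^r$ are at least $\frac12$. They are nonincreasing in $\theta$ in the first half of the word, and independent of $\theta$ in the second. Consequently, at all times,
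\begin{equation}\label{ideal}
\hat\rho_1\le1\le\hat\rho_2,\qquad\hat\pi_1^0,\ \hat\pi_2^0\ge b/8\ge2^{-4K-5}.
\end{equation}
The last inequality uses $b\ge(2\bar q_{n+1})^2$ and \eqref{sizes}. Moreover, $\hat\rho_1$ never exceeds the larger of its values at the adjacent checkpoints.

If $R=1$, then $b\ge\frac12$ and $1-ab=\bar q_n(1+be^\zeta)$. Hence at all times
\begin{equation}\label{ideal1}
\hat\rho_1\le\frac{1+b}{1+be^\zeta}\le1-\frac\zeta4 .
\end{equation}
If $R=2R_{n+1}$, then throughout the second quarter of the word
\begin{equation}\label{ideal2}
\hat\rho_1\le\Big(\frac{1-q_n(\theta)}{1-\bar q_n}\Big)^{R_{n+1}}\le e^{-K\zeta}\le1-\frac{\zeta'}2 .
\end{equation}

{\it Step 4: comparison with the actual word.} Put $\Gamma=e^{3NK}$ and $\varepsilon=2^{1-M}$, so that $1800\,\Gamma^5\varepsilon\le1$. Count each $\mathsf F_{ij}$ as one block and every other letter as one block. By \eqref{sizes}, the word has at most $12Ne^{2K(N-1)}\le\Gamma$ blocks. Also $\bar q_n\ge1/\Gamma$ and $2^{-4K-5}\ge1/\Gamma$.

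Only complete blocks $\mathsf F_{ij}$ differ from their ideal versions. They differ by $\varepsilon$ in norm and do not depend on $\theta$. The $\theta$-derivative of any block has norm at most $1$. So for every parameter in $[0,\frac12]$, the products $U_k$ and $\hat U_k$ of the first $k$ letters satisfy
\[
\|U_k-\hat U_k\|_\infty\le\Gamma\varepsilon,\qquad\|U_k'\|_\infty,\|\hat U_k'\|_\infty\le\Gamma,\qquad\|U_k'-\hat U_k'\|_\infty\le\Gamma^2\varepsilon .
\]

Write the stationary vectors of the full products $U,\hat U$ as rows $\mu,\hat\mu$. The first column of $\hat U$ is at least $1/\Gamma$, so every row vector $z$ with zero sum satisfies $\|z\|_1\le\Gamma\|z(I_N-\hat U)\|_1$. We apply this to the identities
\begin{gather*}
(\mu-\hat\mu)(I_N-\hat U)=\mu(U-\hat U),\qquad\hat\mu'(I_N-\hat U)=\hat\mu\hat U',\\
(\mu'-\hat\mu')(I_N-\hat U)=(\mu-\hat\mu)\hat U'+\mu'(U-\hat U)+\mu(U'-\hat U').
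\end{gather*}
They give in turn $\|\mu-\hat\mu\|_1\le\Gamma^2\varepsilon$, $\|\hat\mu'\|_1\le\Gamma^2$, and $\|\mu'-\hat\mu'\|_1\le6\Gamma^4\varepsilon$. For the last bound we write $\mu'=\hat\mu'+(\mu'-\hat\mu')$ and use $\Gamma^2\varepsilon\le\frac12$.

Hence both $\mu U_k-\hat\mu\hat U_k$ and its derivative have $\ell^1$ norm at most $9\Gamma^4\varepsilon\le1/(200\Gamma)$. For $i=1,2$, it follows from \eqref{ideal} that
\[
\pi_i^0\ge\frac1{2\Gamma},\qquad\frac{\hat\pi_i^0}{\pi_i^0}\ge\frac12,\qquad\Big|\rho_i-1-\frac{\hat\pi_i^0}{\pi_i^0}(\hat\rho_i-1)\Big|\le\frac\theta{100}.
\]
Combining this with \eqref{ideal}--\eqref{ideal2} and $\theta\le\zeta\le\zeta'$ proves (1) and (2).

{\it Step 5: the lower bound on $\pi^0$.} Agent $1$ always holds at least $1/(2\Gamma)\ge2^{-M}$. The word $\mathsf Z$ ends with $\mathsf H_{13}\mathsf F_{31}\prod_{i\ne3}\mathsf H_{3i}$, so it leaves at least $2^{-2M-N}\ge2^{-3M}$ on every agent.

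A letter halves the mass on its source and decreases no other mass. Until the end of the next $\mathsf Z$, an agent $i\ne3$ is the source of at most $M+2$ letters. These are one $\mathsf F_{ij}$, the first letter of one $\mathsf G_k$, and one letter of $\mathsf Z$. So it keeps at least $2^{-4M-2}$. Agent $3$ is the source of at most $2M$ letters between consecutive receipts, and each receipt is half the mass of another agent. Thus every agent always holds at least $2^{-6M-3}\ge e^{-125NK}$.
\end{proof}

\section{Application of the main theorem to several classes of networks}
For a class $\mathcal P$ of networks, write
\[
\mathcal E^\pi(\mathcal P)=\sup_{P\in\mathcal P}\mathcal E(P,\Delta^\pi,\eta),\qquad
\mathcal E^*(\mathcal P)=\sup_{P\in\mathcal P}\inf_{\Delta\ge0}\mathcal E(P,\Delta,\eta).
\]
Both are at most $1$. In this section $N\ge3$ and $0<\eta\le\frac12$.

\subsection{Networks with a lower bound on the absolute probabilities}
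\begin{cor}
If $\kappa\ge1000$ and $\mathcal P=\mathcal N(N,\kappa)$, then
\begin{align*}
\tfrac1{200}\min\{1,(\kappa/300)^{N-1}\eta\}&\le\mathcal E^\pi(\mathcal P)\le10\,(300\kappa)^{N-1}\eta,\\
\tfrac1{200}\min\{1,(\kappa/300)^{N-2}\eta\}&\le\mathcal E^*(\mathcal P)\le4\,(10^6\kappa)^{N-2}\eta .
\end{align*}
\end{cor}
\begin{proof}
Apply Theorem \ref{main} with $K=\lfloor\kappa/125\rfloor\ge\kappa/150$.
\end{proof}

\subsection{Networks satisfying $(\mathcal A1)$ with given $p$ and $T$}
\begin{cor}\label{corT}
Let $0<p\le\frac12$ and $T\ge800N^2$, and let $\mathcal P$ consist of the networks satisfying $(\mathcal A1)$ with these parameters. Then
\begin{align*}
\frac1{200}\min\Big\{1,\Big(\frac T{300N^2}\Big)^{N-1}\eta\Big\}&\le\mathcal E^\pi(\mathcal P)\le10\Big(\frac{300\,T\log(1/p)}N\Big)^{N-1}\eta,\\
\frac1{200}\min\Big\{1,\Big(\frac T{300N^2}\Big)^{N-2}\eta\Big\}&\le\mathcal E^*(\mathcal P)\le4\Big(\frac{10^6\,T\log(1/p)}N\Big)^{N-2}\eta .
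\end{align*}
\end{cor}
\begin{proof}
By Lemma \ref{known}, $\mathcal P\subset\mathcal N(N,\kappa)$ with $\kappa=T\log(1/p)/N\ge1$. This gives the upper bounds. For the lower bounds take $K=\lfloor T/(100N^2)\rfloor$, and note that $(\mathcal A1)$ persists when $T$ increases or $p$ decreases.
\end{proof}

These bounds determine the powers of $T$ and $\eta$. They do not determine the dependence on $N$ and $p$. To see the difference between the two rules, fix $N$ and $p$ and let $\eta=T^{1-N}$. As $T\to\infty$, the worst error of \eqref{rule1} stays bounded away from zero, while that of the anchored rule is $O(1/T)$.

\subsection{Networks with self-loops and pairwise averaging}
\begin{cor}
There is a network with $T=800N^2$, in which at each time one agent averages its value equally with that of one other agent, such that
\[
\mathcal E(P,\Delta,4^{2-N})\ge\tfrac1{200}\qquad\text{for every }\Delta\ge0.
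\]
\end{cor}
\begin{proof}
Take the network $P_1$ with $K=8$.
\end{proof}

This network has all self-loops, and its graphs have a strongly connected union over every window of length $T$. The obstruction is therefore already present under the classical graph condition of \cite{NO2}.

\section{Proof of Theorem \ref{main}}
The first two lemmas relate the error to the balance of the products in \eqref{mean}. The third estimates that balance for the anchored rule.

\begin{lem}\label{suff}
Let $\Delta(t)\ge0$ tend to zero. Suppose that time is split into consecutive finite intervals $J_r$, and that there are $a_r>0$ with $a_r\to0$, $\sum_ra_r=\infty$ and
\[
\limsup_{r\to\infty}\max_i\Big|\frac1{a_r}\sum_{t\in J_r}\tilde\pi_i(t+1)\delta_i(t)-1\Big|\le\beta<\frac14 .
\]
Then, for costs as in Section 4, every solution of \eqref{run} satisfies $\limsup_t\|x_i(t)-x^*\|\le4\beta$ for all $i$.
\end{lem}
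\begin{proof}
Put $y_r=\bar x(\min J_r)$ and $d_r=\|y_r-x^*\|$. By \eqref{mean}, $\bar x$ moves by $O(a_r)$ during $J_r$. So Lemma \ref{known} gives $\varepsilon_r:=\max_{i,\,t\in J_r}\|x_i(t)-y_r\|\to0$. By convexity,
\[
\langle g_i(t),y_r-x^*\rangle\ge f_i(y_r)-f_i(x^*)-2L_i\varepsilon_r\qquad(t\in J_r).
\]
We sum \eqref{mean} over $J_r$, expand the square, and use $|f_i(y_r)-f_i(x^*)|\le L_id_r$. This gives
\[
d_{r+1}^2\le d_r^2-2a_r\big[f(y_r)-f(x^*)-(4\beta+o(1))d_r-o(1)\big].
\]
Convexity and the growth assumption imply $f(y_r)-f(x^*)\ge\min\{d_r^2,d_r\}$. Fix $\xi\in(4\beta,1)$. For large $r$, the bracket exceeds a positive constant whenever $d_r\ge\xi$. Since $\sum_ra_r=\infty$, we have $d_r<\xi$ infinitely often. Since also $d_{r+1}-d_r\to0$, we conclude that $\limsup_rd_r\le\xi$. Let $\xi\downarrow4\beta$.
\end{proof}

\begin{lem}\label{nec}
Suppose that $\mathcal E(P,\Delta,\eta)<\varepsilon<1$. For an $\eta$-perturbation $\tilde P$, let $W_i(t)=\sum_{k<t}\tilde\pi_i(k+1)\delta_i(k)$. Then $W_1,W_2\to\infty$, and
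\[
\limsup_{t\to\infty}\max\Big\{\frac{W_1(t)}{W_2(t)},\frac{W_2(t)}{W_1(t)}\Big\}\le\frac{1+\varepsilon}{1-\varepsilon}.
\]
\end{lem}
\begin{proof}
Let $h(x)=x^2/2$ for $|x|\le2$, and $h(x)=2|x|-2$ otherwise. Take $d=1$, $f_1(x)=h(x-1)$, $f_2(x)=h(x+1)$, and $f_i=0$ for $i\ge3$. These costs are admissible, with $x^*=0$.

If $W_1+W_2$ were bounded, then \eqref{mean} would bound the displacement of $\bar x$ independently of $X(0)$. A distant starting point would then contradict $\mathcal E<1$. So $W_1+W_2\to\infty$.

For large $t$ we have $|x_i(t)|\le\varepsilon$ for all $i$. Then $\bar x$ is bounded, and $-g_1(t)$ and $g_2(t)$ lie in $[1-\varepsilon,1+\varepsilon]$. Summing \eqref{mean} gives $(1-\varepsilon)W_1\le(1+\varepsilon)W_2+O(1)$, and the same with the indices exchanged.
\end{proof}

\begin{lem}\label{balance}
Let $P\in\mathcal N(N,\kappa)$, and suppose that $\beta:=(10^6\kappa)^{N-2}\eta\le1$. For every $\eta$-perturbation and every $i$, the anchored rule satisfies
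\[
\limsup_{r\to\infty}\Big|r\sum_{t\in J_r}\tilde\pi_i(t+1)\delta_i(t)-1\Big|\le\beta .
\]
\end{lem}
\begin{proof}
The hypothesis of Proposition \ref{rel} holds, so $\tilde\pi_l(t)\ge e^{-2N\kappa}$. Put $s=1/\kappa$, $A=(3\kappa)^{N-2}$ and $\sigma=e^{-2N}/2$. Then
\begin{equation}\label{small}
\big(\tilde\pi_l(t)/2\big)^s\ge\sigma,\qquad288A\eta/\sigma\le\beta\le1 .
\end{equation}
Fix $i$ and $r$, and let $z(t)$ and $e(t)$ be as in \eqref{rule2}. Write
\[
V_l(t)=V_l(\tilde P(t),z(t)),\qquad\Lambda_t=\Lambda[\tilde\pi(t)/2,\,z(t)].
\]
Note that $z$ evolves by the nominal matrices, while its Lorenz curve is taken with the perturbed masses.

For $t\in J_r$, apply Lemma \ref{lorenz} with $Q=\tilde P(t)$, $\mu=\tilde\pi(t+1)/2$, $z^+=z(t+1)$ and $\mathcal I=\{l:l\ne i\}$. This is allowed because $z_i(t+1)=0$. By \eqref{EV}, on $I_l$ we have
\begin{equation}\label{chi}
\chi=\big|\big((P(t)-\tilde P(t))z(t)\big)_l\big|\le2\eta V_l(t).
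\end{equation}
The right endpoints $b_l$ of the $N-1$ intervals $I_l$ are at most $\frac12$. They form an admissible list in setting (II) of Lemma \ref{pot}, and $\Lambda_{t+1}$ is affine on its cells. Let $w$ be the corresponding weight. Using Fubini's theorem and $\int_{I_l}u^{-1/2}du\le2\mu_lb_l^{-1/2}$, we find
\begin{align*}
\Psi(\Lambda_t)-\Psi(\Lambda_{t+1})&\ge\int_0^1\lambda w-\int_0^1\chi(u)\Big(\int_u^1w\Big)du\\
&\ge\sum_{l\ne i}b_l^{-1/2}\mu_lV_l(t)\Big(\frac{\mu_l^s}4-36A\eta\Big)\ \ge\ \frac\sigma8\sum_{l\ne i}\mu_lV_l(t),
\end{align*}
where the last step uses \eqref{small}. Since $\Lambda_{t_r}=\omega$, we have $\Psi(\Lambda_{t_r})\le4A$. Also $\Psi(\Lambda_{t_{r+1}})\ge0$. Hence
\begin{equation}\label{total}
\sum_{t\in J_r}\sum_{l\ne i}\tilde\pi_l(t+1)V_l(t)\le\frac{64A}\sigma .
\end{equation}

Let $W=\sum_{t\in J_r}\tilde\pi_i(t+1)e(t)$, the sum to be estimated. Telescoping $\tilde\pi(t)^\top z(t)$ gives
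\[
1-\tilde\pi(t_{r+1})^\top z(t_{r+1})=W+\sum_{t\in J_r}\tilde\pi(t+1)^\top\big(\tilde P(t)-P(t)\big)z(t).
\]
In the last sum, row $i$ contributes at most $\eta W$ in absolute value, by \eqref{pert} and $z\ge0$. The other rows contribute at most $128A\eta/\sigma$, by \eqref{chi} and \eqref{total}. Since $W\le1+|W-1|$ and $\eta\le\frac12$, it follows that
\[
|W-1|\le2\|z(t_{r+1})\|_\infty+2\eta+256A\eta/\sigma\le2\|z(t_{r+1})\|_\infty+\beta .
\]
Finally, for $t_r<t\le t_{r+1}-T$ we have $z_i(t)=0$ and $z(t+T)\le P(t+T,t)z(t)$. Thus $\|z(t+T)\|_\infty\le(1-p^T)\|z(t)\|_\infty$. As $|J_r|=r$, this shows that $\|z(t_{r+1})\|_\infty\to0$.
\end{proof}

We can now assemble the proof.

\begin{proof}[Proof of Theorem \ref{main}]
(1) Let $B=(300\kappa)^{N-1}$. The bound for $\Delta^\pi$ is trivial if $B\eta\ge\frac1{10}$. Otherwise, Proposition \ref{rel} gives $|\tilde\pi_i(t)/\pi_i(t)-1|\le2B\eta<\frac14$. Lemma \ref{suff}, with intervals of length one and $a_t=(t+1)^{-\alpha}$, then gives $\mathcal E\le8B\eta$.

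The bound for $\Delta^{\rm a}$ is trivial if $(10^6\kappa)^{N-2}\eta\ge\frac14$. Otherwise it follows from Lemma \ref{balance} and Lemma \ref{suff} with $a_r=1/r$.

(2) Let $P_1,P_2$ be as in Example \ref{hard}, and let $\theta,\zeta,\zeta'$ be as in Proposition \ref{hardprop}. Write $W_i^0$ and $W_i^\theta$ for the sums of Lemma \ref{nec} under $P^0$ and $P^\theta$. Both sequences are $\eta$-perturbations of $P^0$.

Suppose that $\mathcal E(P_1,\Delta,\eta)<\varepsilon:=\zeta/100$ for some $\Delta\ge0$. Proposition \ref{hardprop}(1) holds at every time, so
\[
W_1^\theta\le(1-\zeta/10)W_1^0,\qquad W_2^\theta\ge(1-\zeta/100)W_2^0 .
\]
Applying Lemma \ref{nec} to both networks gives
\[
1+\frac{9\zeta}{100}\le\limsup_{t\to\infty}\frac{W_2^\theta}{W_1^\theta}\cdot\frac{W_1^0}{W_2^0}\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2\le1+\frac{5\zeta}{100},
\]
a contradiction. Hence $\mathcal E(P_1,\Delta,\eta)\ge\zeta/100$.

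For $P_2$ and $\Delta^\pi$ we have $W_i^\theta(t)=\sum_{k<t}(k+1)^{-\alpha}\rho_i(k+1)$. The ratios $\rho_i$ are periodic, and the coefficients are decreasing and not summable. Therefore $W_2^\theta/W_1^\theta\to\bar\rho_2/\bar\rho_1\ge1+\zeta'/25$. This exceeds $(1+\varepsilon)/(1-\varepsilon)$ for $\varepsilon=\zeta'/100$, so Lemma \ref{nec} gives $\mathcal E(P_2,\Delta^\pi,\eta)\ge\zeta'/100$. The lower bounds on $\zeta$ and $\zeta'$ in Proposition \ref{hardprop} complete the proof.
\end{proof}

\begin{thebibliography}{20}

\bibitem{Am} K. Amano, Bounds on the size of small depth circuits for approximating majority. In: Proc. 36th ICALP (2009).

\bibitem{BV} J. Brody and E. Verbin, The coin problem and pseudorandomness for branching programs. In: Proc. 51st IEEE FOCS (2010).

\bibitem{Ch} B. Chazelle, The total $s$-energy of a multiagent system. \textit{SIAM J. Control Optim.} {\bf49} (2011), 1680--1706.

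\bibitem{CKY} W. Choi, D. Kim and S.-B. Yun, A unified framework for distributed optimization algorithms over time-varying directed graphs. arXiv preprint, August 2021.

\bibitem{LSY} L. Liang, Y. Song and K. Yuan, Decentralized optimization over time-varying row-stochastic digraphs. arXiv:2512.24483.

\bibitem{LS} L. Lov\'asz and M. Simonovits, The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume. In: Proc. 31st IEEE FOCS (1990).

\bibitem{MA} V. S. Mai and E. H. Abed, Distributed optimization over weighted directed graphs using row stochastic matrix. In: Proc. American Control Conference (2016), 7165--7170.

\bibitem{NL} A. Nedi\'c and J. Liu, On convergence rate of weighted-averaging dynamics for consensus problems. \textit{IEEE Trans. Autom. Control} {\bf62} (2017), 766--781.

\bibitem{NO2} A. Nedi\'c and A. Olshevsky, Distributed optimization over time-varying directed graphs. \textit{IEEE Trans. Autom. Control} {\bf60} (2015), 601--615.

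\bibitem{NO} A. Nedi\'c and A. Ozdaglar, Distributed subgradient methods for multi-agent optimization. \textit{IEEE Trans. Autom. Control} {\bf54} (2009), 48--61.

\bibitem{OC} C. A. O'Cinneide, Entrywise perturbation theory and error analysis for Markov chains. \textit{Numer. Math.} {\bf65} (1993), 109--120.

\bibitem{St} J. Steinberger, The distinguishability of product distributions by read-once branching programs. In: Proc. IEEE Conference on Computational Complexity (2013).

\bibitem{TVW} E. Thiede, B. Van Koten and J. Weare, Sharp entrywise perturbation bounds for Markov chains. arXiv:1410.1431.

\bibitem{To} D. M. Topkis, Minimizing a submodular function on a lattice. \textit{Oper. Res.} {\bf26} (1978), 305--321.

\end{thebibliography}
\end{document}
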